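\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{On Drift Estimation for Jump Diffusions from the Design Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The projection least squares estimator of the drift of a jump diffusion, computed from $N$ independent paths on $[0,T]$, has two ingredients: a Gram matrix, which only records the time spent in each region, and a response vector built from the increments. We show that the second can be discarded when the noise is known. If the jumps preserve order, the mean occupation density on $[0,T]$ determines any Lipschitz drift, for every $T$ and without stationarity. For bounded drifts the inversion is Lipschitz stable, even if the jumps slightly violate order. This yields an adaptive, rate-optimal estimator which sees no increment, no time and no path label. To first order its variance is that of the Brownian noise alone, so it improves on least squares computed from the full paths.
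\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Consider a Poisson process $\nu$ with rate $\lambda>0$, integrable i.i.d.\ variables $\zeta_n$ with law $\pi$, and a Brownian motion $B$, all independent. Put $\mathfrak Z_t:=\sum_{n\le\nu_t}\zeta_n-\lambda\E(\zeta_1)t$, and let $X$ solve
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\gamma(X_{s-})d\mathfrak Z_s .
\end{equation}
Here $b,\sigma,\gamma$ are Lipschitz, $\sigma$ and $\gamma$ are bounded, and $\inf\sigma>0$. The continuous case $\gamma=0$ is allowed. The horizon $T>0$ is fixed, and $b$ is the only unknown.

From independent copies $X^1,\dots,X^N$ of $X$ on $[0,T]$, Halconruy and Marie (2022) estimate $b$ in the span of $\varphi_1,\dots,\varphi_m$, extending the method of Comte and Genon-Catalot (2020) to jumps. Their estimator $\widehat b_m$ has coefficient vector $\widehat{\mathbf\Psi}_m^{-1}\widehat{\mathbf X}_m$, where
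\[
[\widehat{\mathbf\Psi}_m]_{j,l}=\frac1{NT}\sum_{i=1}^N\int_0^T(\varphi_j\varphi_l)(X^i_s)ds,
\qquad
[\widehat{\mathbf X}_m]_j=\frac1{NT}\sum_{i=1}^N\int_0^T\varphi_j(X^i_{s-})dX^i_s .
\]
The Gram matrix $\widehat{\mathbf\Psi}_m$ depends on the data only through the pooled occupation density $\widehat f_N$, defined by
\[
\int_A\widehat f_N(x)dx=\frac1{NT}\sum_{i=1}^N\int_0^T\1_A(X^i_s)ds
\quad\text{for every Borel set }A\subset\R .
\]
Conversely, the Gram matrices of the Hermite basis determine $\widehat f_N$. We call $\widehat f_N$ the \emph{design}, and we write $f^b$ for its expectation. In ordinary regression the design carries no information on the regression function. Here it is generated by $b$. This paper asks whether the response $\widehat{\mathbf X}_m$ is needed at all.

For an ergodic continuous diffusion with $T\to\infty$ the answer is classical, because $b=(\sigma^2f)'/(2f)$ for the invariant density $f$ (see Banon (1978), Dalalyan (2005)). On a fixed horizon this formula acquires a term of order one which involves the law of $X_T$. That law is not observed, and it depends on the values of $b$ on the whole line. We prove that the design nevertheless recovers it. Precisely:
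\begin{itemize}
\item If the jumps preserve order, the map $b\mapsto f^b$ is injective on the set of all Lipschitz functions (Theorem \ref{th_id}).
\item For bounded drifts, and under a weaker order condition, the law of $X_T$ is a Lipschitz function of $f^b$ (Theorem \ref{th_stab}). It can therefore be estimated from $\widehat f_N$ at the parametric rate.
\item This gives an estimator of $b$, computed from $\widehat f_N$ only, with the same bias term as $\widehat b_m$. In the variance term, $\sigma^2+\lambda\E(\zeta_1^2)\gamma^2$ is replaced by $\sigma^2$ (Theorem \ref{th_risk}). Its dimension can also be selected from $\widehat f_N$ (Theorem \ref{th_select}).
\end{itemize}

The drift estimators for jump diffusions that we know of all use increments (see Schmisser (2014), Dexheimer (2023), Noguchi and Ogihara (2026)). It is well known that the jump part of the variance can be removed by detecting and deleting the jumps (Mancini and Ren\`o (2011), Gloter et al. (2018)). Here it is removed although no jump is observed. Identification without trajectories has been studied from marginal laws at several known times (Guan et al. (2024), Nguyen and Malysheva (2026)) and from a stationary law (Schwank and Drton (2026)). Zeng et al. (2023) fit ordinary differential equations numerically to a time-averaged law. On the analytic side, the closest works are those on parabolic inverse problems with a final or time-integrated observation (Isakov (1991), Prilepko et al. (2000), Kamynin (2013)). They concern local equations on bounded domains, and we borrow from them the idea of relying on positivity and the maximum principle. We also use the duality of Siegmund (1976) between a monotone process and the evolution of its distribution function. To our knowledge, Theorems \ref{th_id} to \ref{th_select} are new even for $\gamma=0$.

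Section \ref{sec_id} treats identifiability and stability. The estimator is built in Section \ref{sec_est}, its risk is compared with that of least squares in Section \ref{sec_risk}, and its dimension is selected in Section \ref{sec_select}. All proofs are in Appendix \ref{sec_proofs}.

\medskip\noindent\textbf{Notations:}
\begin{itemize}
\item $\mathfrak c_{\zeta^n}:=\E(\zeta_1^n)$, and $\alpha_b:=b-\lambda\mathfrak c_\zeta\gamma$ is the drift between jumps.
\item $F^b_t(x):=\PP(X_t\le x)$ and $k(y,x):=\PP(y+\gamma(y)\zeta_1\le x)$.
\item $I$ is a compact interval with nonempty interior, $b_I:=b\1_I$, and $\|\cdot\|_I$ is the norm of $\mathbb L^2(I,dx)$. The norm of $\mathbb L^p(\R,dx)$ is $\|\cdot\|_p$.
\item $\langle\tau,\tau'\rangle_N:=\int\tau\tau'\widehat f_N$, with norm $\|\cdot\|_N$, and $\|\tau\|_f^2:=\int\tau^2f^b$.
\item $\jb x:=1+|x|$, and $\|h\|_{[j]}:=\int\jb x^j|h(x)|dx$ for $j\in\mathbb Z$.
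\item Except in the proof of Theorem \ref{th_id}, $C$ and $c$ are positive constants depending only on $x_0,T,\sigma,\gamma,\lambda,\pi,I$ and on the parameters $M$, $p$, $\mathfrak c_{\rm cal}$ introduced below. They do not depend on $b$, $N$, $m$ or the basis.
\end{itemize}

\section{The occupation density determines the drift function}\label{sec_id}

\subsection{A flux identity}
The net number of continuous upward crossings of the level $x$ is
\[
\mathsf n(x):=\1_{x_0\le x}-\1_{X_T\le x}+\sum_{s\le T}(\1_{X_s\le x}-\1_{X_{s-}\le x}),
\qquad\text{and}\quad|\mathsf n(x)|\le1+\nu_T .
\]
For $h\in\mathbb L^1(\R)$, put
\[
\mathcal Kh(x):=\lambda\int(k(y,x)-\1_{y\le x})h(y)dy,
\qquad\text{so that}\quad\|\mathcal Kh\|_\infty\le\lambda\|h\|_1 .
\]

\begin{lemma}\label{lem_flux}
The occupation measure of $X$ on $[0,T]$ has a continuous density $\ell$. For every compactly supported function $\tau$ of bounded variation, almost surely,
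\begin{equation}\label{tanaka}
\int_0^T\tau(X_s)\big(\alpha_b(X_s)ds+\sigma(X_s)dB_s\big)=-\frac12\int\sigma^2\ell\,d\tau+\int\tau(x)\mathsf n(x)dx .
\end{equation}
Moreover, $f^b$ has a locally Lipschitz version, and almost everywhere
\begin{equation}\label{flux}
\alpha_bf^b+\frac1TF^b_T=\frac12(\sigma^2f^b)'+\mathcal Kf^b+\frac1T\1_{[x_0,\infty)} .
\end{equation}
\end{lemma}

The right-hand side of \eqref{flux} is a known function of $f^b$. The problem is to separate the two unknown terms on the left.

\subsection{Identifiability}

\begin{assumption}\label{as_order}
For $\pi$-almost every $z$, the map $y\mapsto y+\gamma(y)z$ is nondecreasing.
\end{assumption}

This holds for every $\pi$ if $\gamma$ is constant, as in the three models simulated by Halconruy and Marie (2022). It also holds if $|\zeta_1|\le1/\Lip(\gamma)$, or if $\zeta_1\ge0$ and $\gamma$ is nondecreasing.

\begin{theorem}\label{th_id}
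Under Assumption \ref{as_order}, if $b_1$ and $b_2$ are Lipschitz and $f^{b_1}=f^{b_2}$, then $b_1=b_2$ on $\R$.
\end{theorem}

In particular, $b$ remains identifiable when each path is seen only once, at an unrecorded time which is uniform on $[0,T]$ and independent of the path.

\subsection{Stability}

\begin{assumption}\label{as_reg}
The function $\sigma$ has a Lipschitz derivative, and $\mathfrak c_{\zeta^8}<\infty$.
\end{assumption}

Let $\Theta(x):=\int_{x_0}^xdu/\sigma(u)$ be the Lamperti map. For $M>0$, put
\[
\mathcal B_M:=\{b:\|a_b\|_\infty\vee\Lip(a_b)\le M\}
\quad\text{with}\quad
a_b:=\Big(\frac{\alpha_b}\sigma-\frac{\sigma'}2\Big)\circ\Theta^{-1}.
\]
The elements of $\mathcal B_M$ are uniformly bounded and uniformly Lipschitz, and every bounded Lipschitz function lies in some $\mathcal B_M$.

The function $k(\cdot,x)$ goes from $1$ at $-\infty$ to $0$ at $+\infty$. We measure the failure of Assumption \ref{as_order} by its excess total variation
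\[
\mathfrak f:=\sup_{x\in\R}\,{\rm TV}(k(\cdot,x))-1\in[0,\infty].
\]

\begin{assumption}\label{as_fold}
$\displaystyle\lambda\mathfrak f<\kappa:=\frac1{2T}\,e^{-(\lambda+M+M^2/2)T}$.
\end{assumption}

\begin{theorem}\label{th_stab}
Under Assumptions \ref{as_reg} and \ref{as_fold}, for all $b_1,b_2\in\mathcal B_M$,
\begin{equation}\label{stab}
\|F_T^{b_1}-F_T^{b_2}\|_I\le C\|f^{b_1}-f^{b_2}\|_{[3]}
\end{equation}
and
\begin{equation}\label{stab_b}
\|b_1-b_2\|_I\le C\big(\|(f^{b_1}-f^{b_2})'\|_I+\|f^{b_1}-f^{b_2}\|_{[3]}\big).
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Assumption \ref{as_order} gives $\mathfrak f=0$, and then Assumption \ref{as_fold} holds for all $T$, $M$ and $\lambda$. If $\mathfrak f$ is merely finite, it holds for small $T$. For instance, $\mathfrak f<\infty$ when $\pi$ is Gaussian and $\inf\gamma^2>0$, because then $|\partial_yk(y,x)|\le Ce^{-c(x-y)^2}$. We do not know whether identifiability can fail when both Assumptions \ref{as_order} and \ref{as_fold} are dropped.
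\item The two drifts need not be close, nor agree outside $I$.
\item No derivative appears on the right-hand side of \eqref{stab}. This is what allows us to plug in $\widehat f_N$.
\end{enumerate}

\section{A projection estimator computed from the design}\label{sec_est}

In Sections \ref{sec_est} to \ref{sec_select}, Assumptions \ref{as_reg} and \ref{as_fold} are in force and $b\in\mathcal B_M$. Let $(\varphi_j)_{j\ge1}$ be any orthonormal family of $\mathbb L^2(I,dx)$ made of functions of bounded variation, extended by zero outside $I$. Put $\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$ for $1\le m\le N_T:=[NT]+1$.

\subsection{The objective function}

\begin{lemma}\label{lem_design}
We have $\|f^b\|_\infty\le C$ and $\underline f:=\inf_{b\in\mathcal B_M}\min_If^b>0$. For every $p\ge2$,
\[
\E\Big(\sup_I|\widehat f_N-f^b|^p\Big)\le\frac C{N^{p/2}}
\qquad\text{and}\qquad
\E\big(\|\widehat f_N-f^b\|_{[3]}^2\big)\le\frac CN .
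\]
\end{lemma}

Fix a sequence in $\mathcal B_M$ whose occupation densities are dense in $\{f^{b'}:b'\in\mathcal B_M\}$ for $\|\cdot\|_{[3]}$. Let the pilot $\overline b$ be its first term such that
\[
\|\widehat f_N-f^{\overline b}\|_{[3]}\le\inf_{b'\in\mathcal B_M}\|\widehat f_N-f^{b'}\|_{[3]}+\frac1N .
\]
The pilot serves only to estimate $F^b_T$. Guided by Lemma \ref{lem_flux}, we define a substitute for the response by
\[
\mathcal Y_N(\tau):=-\frac12\int\sigma^2\widehat f_N\,d\tau
+\int\tau\Big(\lambda\mathfrak c_\zeta\gamma\widehat f_N+\mathcal K\widehat f_N+\frac{\1_{[x_0,\infty)}-F_T^{\overline b}}T\Big)dx .
\]
The measure $d\tau$ includes the atoms at the endpoints of $I$. The objective function is $\tau\mapsto\|\tau\|_N^2-2\mathcal Y_N(\tau)$, and it depends on the data through $\widehat f_N$ only.

\begin{lemma}\label{lem_response}
There is a random function $r_N$ with $\E(\|r_N\|_I^2)\le C/N$ such that, for all $m$ and all $\tau\in\mathcal S_m$,
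\[
\mathcal Y_N(\tau)=\langle\tau,b\rangle_N+\xi_N(\tau)+\int\tau r_N,
\quad\text{where}\quad
\xi_N(\tau):=\frac1{NT}\sum_{i=1}^N\int_0^T(\tau\sigma)(X^i_s)dB^i_s .
\]
\end{lemma}

The jumps and the loss of the increments thus enter only through one function of norm $O(N^{-1/2})$, whatever the dimension $m$.

\subsection{The estimator}
On the event $\Lambda:=\{\min_I\widehat f_N\ge\underline f/2\}$, every $\widehat{\mathbf\Psi}_m$ is invertible, and the objective function is minimized over $\mathcal S_m$ by
\[
\check b_m:=\sum_{j=1}^m[\widehat{\mathbf\Psi}_m^{-1}\mathbf Y_m]_j\varphi_j
\quad\text{with}\quad\mathbf Y_m:=(\mathcal Y_N(\varphi_j))_{j\le m}.
\]
Outside $\Lambda$ we put $\check b_m:=0$.

\section{Risk bound and comparison with least squares}\label{sec_risk}

Let $\mathbf\Psi_m:=\E(\widehat{\mathbf\Psi}_m)$, $L(m):=1\vee\sup_I\sum_{j\le m}\varphi_j^2$ and $\mathfrak c_T:=(3\log(3/2)-1)/(8T)$. Halconruy and Marie (2022) study $\widetilde b_m:=\widehat b_m\1_{\Lambda_m}$, where
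\[
\Lambda_m:=\big\{L(m)(\|\widehat{\mathbf\Psi}_m^{-1}\|_{\rm op}\vee1)\le\mathfrak c_TNT/\log(NT)\big\},
\]
for $NT>1$ and under the stability condition
\begin{equation}\label{HM}
L(m)(\|\mathbf\Psi_m^{-1}\|_{\rm op}\vee1)\le\frac{\mathfrak c_T}2\cdot\frac{NT}{\log(NT)} .
\end{equation}
Let $(\psi_j)$ be obtained by orthonormalizing $(\varphi_j)$ for $\|\cdot\|_f$. For a bounded function $s$, put
\[
V_m(s):=\sum_{j=1}^m\int s\,\psi_j^2f^b,
\qquad\text{so that}\quad m\inf_Is\le V_m(s)\le m\sup_Is .
\]

\begin{theorem}\label{th_risk}
For all $N\ge1$ and $m\le N_T$,
\begin{equation}\label{risk}
\E(\|\check b_m-b_I\|_N^2)\le\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_f^2+\frac{V_m(\sigma^2)}{NT}+C\frac{\sqrt m}N .
\end{equation}
If in addition \eqref{HM} holds, then
\begin{equation}\label{gain}
\E(\|\widetilde b_m-b_I\|_N^2)-\E(\|\check b_m-b_I\|_N^2)\ge\lambda\mathfrak c_{\zeta^2}\frac{V_m(\gamma^2)}{NT}-C\frac{\sqrt m}N .
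\end{equation}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Inequality \eqref{gain} compares the actual risks. If $\mathfrak c_{\zeta^2}\inf_I\gamma^2>0$, then $\check b_m$ is strictly better than $\widetilde b_m$ at every $b\in\mathcal B_M$ satisfying \eqref{HM}, as soon as $m$ exceeds a constant. With the noise of the first two models of Halconruy and Marie (2022), namely $\sigma=\lambda=1/2$ and $\gamma=\mathfrak c_{\zeta^2}=1$, the leading variance term is divided by three.
\item Inequality \eqref{risk} requires no condition on $L(m)$.
\item There is a price. Unlike $\widehat b_m$, the estimator $\check b_m$ uses $x_0,\sigma,\gamma,\lambda,\pi$ and $M$, and it uses $\widehat f_N$ outside $I$. We do not address the numerical computation of the pilot.
\end{enumerate}

\section{Model selection}\label{sec_select}

Fix $\mathfrak c_{\rm cal}>1$, and let
\[
\check m\in\arg\min_{m\le N_T}\{-\|\check b_m\|_N^2+\pen(m)\}
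\quad\text{with}\quad
\pen(m):=\mathfrak c_{\rm cal}\|\sigma\|_\infty^2\frac m{NT}.
\]

\begin{theorem}\label{th_select}
For all $N\ge1$,
\[
\E(\|\check b_{\check m}-b_I\|_N^2)\le C\min_{m\le N_T}\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_f^2+\frac m{NT}\Big\}.
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item This is the oracle inequality of Halconruy and Marie (2022), Theorem 2, obtained without the response. The penalty is explicit and does not involve the jumps, and $\pi$ needs no exponential moment.
\item Take the Legendre basis of $I$, and let $b_{|I}$ range over a H\"older ball of order $\beta\ge1$. By Jackson's theorem the squared bias is $O(m^{-2\beta})$, so the risk is $O(N^{-2\beta/(2\beta+1)})$.

If $M>\|a_0\|_\infty\vee\Lip(a_0)$, a standard argument shows that the full paths give no better rate. By Girsanov's theorem and Lemma \ref{lem_design}, the Kullback divergence between the laws of $(X^1,\dots,X^N)$ under $b_1$ and $b_2$ is
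\[
\frac{NT}2\int\frac{(b_1-b_2)^2}{\sigma^2}f^{b_1}\le CN\|b_1-b_2\|_2^2 .
\]
The sums of small bumps in Tsybakov (2009), Section 2.6.1, lie in $\mathcal B_M$. They give the lower bound in probability for $\|\cdot\|_I$, and Lemma \ref{lem_design} transfers it to $\|\cdot\|_N$.
\end{enumerate}

\appendix
\section{Proofs}\label{sec_proofs}

\subsection{Proof of Lemma \ref{lem_flux}}
Between two jump times, $X$ is a continuous semimartingale with an absolutely continuous drift, and it spends no time at any point. Its local time is therefore continuous in space (Revuz and Yor (1999), Theorem VI.1.7). By the occupation formula, the sum of these finitely many local times is $\sigma^2\ell$. Apply the It\^o--Tanaka formula (ibid., Theorem VI.1.5) to a primitive of $\tau$ on each interval between jumps. The increments of the primitive add up to $\int\tau\mathsf n$, which gives \eqref{tanaka}.

The compensation formula gives
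\begin{equation}\label{mean_n}
\E(\mathsf n)=\1_{[x_0,\infty)}-F^b_T+T\mathcal Kf^b .
\end{equation}
Taking expectations in \eqref{tanaka} for $\tau\in C_c^\infty$ proves \eqref{flux} in the sense of distributions. Hence $(\sigma^2f^b)'$ is locally integrable, so $f^b$ has a continuous version. By \eqref{flux} again, $(\sigma^2f^b)'$ is locally bounded.\hfill$\Box$

\subsection{Proof of Theorem \ref{th_id}}
Put $f:=f^{b_1}=f^{b_2}$ and $b_3:=b_1\vee b_2$. Let $X^{(1)},X^{(2)},X^{(3)}$ solve \eqref{sde} with drifts $b_1,b_2,b_3$ and the same noise. The comparison theorem (Revuz and Yor (1999), Theorem IX.3.7) between jumps, and Assumption \ref{as_order} at the jumps, give $X^{(3)}\ge X^{(1)}\vee X^{(2)}$. Thus $F_t^{b_3}\le F_t^{b_1}\wedge F_t^{b_2}$. The function
\[
V(x):=\int_{-\infty}^x(f-f^{b_3})=\frac1T\int_0^T(F^{b_j}_t-F^{b_3}_t)(x)dt,\qquad j=1,2,
\]
is nonnegative, of class $C^1$, and vanishes at $\pm\infty$.

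At each point $x$, use \eqref{flux} for an index $j\in\{1,2\}$ such that $b_j(x)=b_3(x)$. This gives, almost everywhere,
\[
\alpha_{b_3}f+\frac1TF_T^{b_3}\le\frac12(\sigma^2f)'+\mathcal Kf+\frac1T\1_{[x_0,\infty)} .
\]
Subtracting \eqref{flux} for $b_3$, we get
\begin{equation}\label{subsol}
\alpha_{b_3}V'\le\tfrac12(\sigma^2V')'+\mathcal KV' .
\end{equation}

Suppose that $\max V>0$. Let $x^*$ be the largest maximizer, and put $W:=\max V-V\ge0$. By Assumption \ref{as_order}, the set $\{y:y+\gamma(y)z\le x\}$ is a half-line $(-\infty,y_z(x)]$, so
\[
\mathcal KV'(x)=\lambda\int\big(V(y_z(x))-V(x)\big)\pi(dz)\le\lambda W(x).
\]
With $\omega(x):=\exp(-2\int_{x^*}^x\alpha_{b_3}/\sigma^2)$, Inequality \eqref{subsol} then gives $(\omega\sigma^2W')'\le2\lambda\omega W$. Since $W(x^*)=W'(x^*)=0$, two integrations yield $W(x)\le C\int_{x^*}^xW$ on $[x^*,x^*+1]$, for some finite $C$. By Gronwall's lemma $W$ vanishes on this interval, which contradicts the choice of $x^*$.

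So $V=0$. For $j=1,2$ we have $\int_0^T\E(X_t^{(3)}-X_t^{(j)})dt=T\int V=0$. The paths are right-continuous and almost surely continuous at $T$, so the three processes coincide on $[0,T]$. Hence $F_T^{b_1}=F_T^{b_2}$, and \eqref{flux} gives $(b_1-b_2)f=0$. With positive probability there is no jump and the nondegenerate diffusion visits a given open interval before $T$. So $\{f>0\}$ is dense, and $b_1=b_2$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th_stab}}
Replace $X$ by $\Theta(X)$. Since $\Theta$ is increasing and bi-Lipschitz, this leaves $\mathfrak f$ unchanged and modifies both sides of \eqref{stab} by bounded factors. To prove \eqref{stab}, we may thus assume that $x_0=0$, that $\sigma=1$, and that the drifts between jumps are $a_j:=a_{b_j}$. A jump now sends $y$ to $\Gamma_\zeta(y)$, where
\begin{equation}\label{jumpmap}
|\Gamma_z(y)-y|\le C|z|\qquad\text{and}\qquad\Lip(\Gamma_z)\le C\jb z .
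\end{equation}
Lemma \ref{lem_flux} remains valid with $k(y,x)=\PP(\Gamma_{\zeta_1}(y)\le x)$.

Let $J(x,dy)$ be minus the distributional derivative of $k(\cdot,x)$. It is a signed kernel with $|J|(x,\R)\le1+\mathfrak f$. If $h\in\mathbb L^1$ and $U=\int_{-\infty}^\cdot h$, an integration by parts gives $\mathcal Kh=\lambda(JU-U)$.

Let $g_t$ be the density of $\mathcal N(0,t)$. If $\|a\|_\infty\vee\Lip(a)\le M$, let $q^a_t(x,y)$ be the transition density of $dY=a(Y)dt+dB$. Given $n\ge0$ bounded kernels $P_1,\dots,P_n$, we call a \emph{word} the kernel
\[
\lambda^ne^{-\lambda t}\int_{s_0+\dots+s_n=t,\ s_i>0}q^a_{s_0}P_1q^a_{s_1}\cdots P_nq^a_{s_n}\,ds_1\cdots ds_n .
\]
The sum over $n\ge0$ of the words with $P_1=\dots=P_n=P$ is the Dyson--Phillips series of the semigroup $Q^{a,P}_t$ generated by $\frac12\partial^2+a\partial+\lambda(P-{\rm Id})$. We need three instances:
\[
p_t:=Q_t^{a_2,P}(0,\cdot),\qquad Q_t:=Q_t^{-a_1,J},\qquad\overline Q_t:=Q_t^{-a_1,|J|} .
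\]
In the first one, $P(y,\cdot)$ is the law of $\Gamma_{\zeta_1}(y)$, so that $p_t$ is the density of $X_t$ under $b_2$. Finally, put
\[
\overline p:=\int_0^Tp_tdt,\qquad\rho_t:=\frac{p_t}{\overline p},\qquad
H_t:=Q_t-\kappa\int_0^tQ_sds,\qquad\overline H_t:=\overline Q_t-\kappa\int_0^t\overline Q_sds .
\]
Three lemmas are needed. They are proved after the main argument.

\begin{lemma}\label{lem_mix}
Let $K_t(x,y)$ be the density of a countable sum of words built on nonnegative kernels. For each $(x,y)$ there is a positive measure $\mu$ on $[0,\infty)$, not depending on $t$, such that for all $t>0$,
\begin{equation}\label{mix}
e^{-(\lambda+(M+M^2)/2)t}\int g_t\,d\mu\le K_t(x,y)\le e^{Mt/2}\int g_t\,d\mu .
\end{equation}
For $K_t(0,y)=p_t(y)$ and $t\le T$, we also have $|p_t'(y)|\le C\int(1+r/t)g_t(r)\mu(dr)$ for almost every $y$. Moreover, as kernels,
\begin{equation}\label{positive}
|H_t|\le\overline H_t\le\overline Q_t\qquad\text{for }0<t\le T .
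\end{equation}
\end{lemma}

\begin{lemma}\label{lem_rho}
For almost every $y$ and for $0<t\le T$,
\begin{gather*}
\overline p(y)\ge ce^{-Cy^2},\qquad\rho_t(y)\le C\jb y^2t^{-1/2},\\
\int_0^T(T-t)\rho_t(y)dt\ge c\jb y^{-2},\qquad\int_0^T(T-t)^{-1/4}|\rho_t'(y)|dt\le C\jb y^3 .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem_op}
Write $\|h\|_{1,2}:=\|h\|_1+\|h\|_2$. For $0<t\le T$ and $j\in\{0,6\}$,
\[
|\overline Q_th(x)|\le Ct^{-1/2}\jb x^j\|h\|_{[-j]}
\qquad\text{and}\qquad
\|H_th\|_{1,2}\le Ct^{-1/4}\|h\|_1 .
\]
If $h\in W^{1,1}(\R)$, then $\|H_t(h')\|_{1,2}\le Ct^{-3/4}\|h\|_1$.
\end{lemma}

\subsubsection{Steps of the proof}
Put
\[
u_t:=F_t^{b_1}-F_t^{b_2},\quad U:=\int_0^Tu_tdt,\quad\delta:=U'=T(f^{b_1}-f^{b_2}),\quad w:=(a_1-a_2)\overline p,
\]
and $\varepsilon:=\|\delta\|_{[3]}$. The latter is finite because the coefficients are bounded and $\mathfrak c_{\zeta^8}<\infty$.

\medskip\noindent\textbf{Step 1 (a fixed point equation).}
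Let $\mathcal L:=\frac12\partial^2-a_1\partial+\lambda(J-{\rm Id})$. Write \eqref{flux} with horizon $t$ for both drifts and subtract. In the sense of distributions,
\begin{equation}\label{pde}
u_t=\int_0^t(\mathcal Lu_s-\rho_sw)ds .
\end{equation}
This equation has at most one bounded solution. Indeed, the difference $d$ of two such solutions satisfies
\[
d_t=\int_0^t\Big[-g'_{t-s}*(a_1d_s)+g_{t-s}*\big(a_1'd_s+\lambda(Jd_s-d_s)\big)\Big]ds .
\]
Hence $\|d_t\|_\infty\le C\int_0^t(t-s)^{-1/2}\|d_s\|_\infty ds$, and $d=0$. Duhamel's formula gives the solution $-\int_0^tQ_{t-s}(\rho_sw)ds$, which is bounded by Lemma \ref{lem_op} because $\|\rho_sw\|_1\le2M$. Therefore
\[
u_T=-\int_0^TQ_{T-t}(\rho_tw)dt
\qquad\text{and}\qquad
U=-\int_0^T\!\!\int_0^{T-t}Q_s(\rho_tw)\,ds\,dt .
\]
Put $\mathcal Hh:=\int_0^TH_{T-t}(\rho_th)dt$, and define $\overline{\mathcal H}$ in the same way from $\overline H$. The bounded function $v:=\kappa U-u_T$ satisfies $v=\mathcal Hw$. Since $\int_0^T\rho_tdt=1$, Equation \eqref{pde} at $t=T$ reads $w=\mathcal LU-u_T=v+(\mathcal L-\kappa)U$. So, by \eqref{positive},
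\begin{equation}\label{fixed}
|v|\le\overline{\mathcal H}|v|+|\mathfrak r|
\qquad\text{with}\quad\mathfrak r:=\mathcal H(\mathcal L-\kappa)U .
\end{equation}

\medskip\noindent\textbf{Step 2 (the remainder).}
We have $(\mathcal L-\kappa)U=\delta'/2+\mathfrak e$, where $\mathfrak e:=-a_1\delta+\mathcal K\delta-\kappa U$. Since $\int\delta=0$, we have $\|U\|_{[2]}\le C\varepsilon$. By \eqref{jumpmap},
\[
\|\mathcal K\delta\|_{[2]}\le\lambda\int|\delta(y)|\,\E\Big|\int_y^{\Gamma_{\zeta_1}(y)}\jb x^2dx\Big|\,dy\le C\varepsilon .
\]
Hence $\|\mathfrak e\|_{[2]}\le C\varepsilon$. The identity $\delta'/2=w-v-\mathfrak e$ shows that $\|\delta'\|_{[2]}<\infty$. So, by Lemma \ref{lem_rho}, $\rho_t\delta\in W^{1,1}$ for almost every $t$. Write $\rho_t\delta'=(\rho_t\delta)'-\rho_t'\delta$. Lemmas \ref{lem_op} and \ref{lem_rho} give
\begin{equation}\label{rem}
\|\mathfrak r\|_{1,2}\le C\int_0^T\Big[\frac{\|\rho_t\delta\|_1}{(T-t)^{3/4}}+\frac{\|\rho_t'\delta\|_1+\|\rho_t\mathfrak e\|_1}{(T-t)^{1/4}}\Big]dt\le C\varepsilon .
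\end{equation}

\medskip\noindent\textbf{Step 3 (the resolvent).}
Let $G:=\int_0^\infty e^{-\kappa s}\overline Q_sds$. Since $\overline Q_s1\le e^{\lambda\mathfrak fs}$, Assumption \ref{as_fold} makes $G$ a bounded kernel. Using Lemma \ref{lem_op} for $s\le T$, and $\overline Q_s=\overline Q_{s-T}\overline Q_T$ for $s>T$, we also get $\|Gh\|_\infty\le C\|h\|_1$.

By the semigroup property, $G\overline Q_t=e^{\kappa t}\int_t^\infty e^{-\kappa s}\overline Q_sds$, whose derivative in $t$ is $\kappa G\overline Q_t-\overline Q_t$. Integrating gives the following identity between nonnegative kernels:
\[
G\overline H_t+\int_0^t\overline Q_sds=G,\qquad0<t\le T .
\]
Apply it at time $T-t$ to the function $\rho_t|v|$, and integrate over $t$. Since $\int_0^T\rho_tdt=1$,
\[
G\overline{\mathcal H}|v|+R=G|v|
\qquad\text{with}\quad
R:=\int_0^T\!\!\int_0^{T-t}\overline Q_s(\rho_t|v|)\,ds\,dt .
\]
On the other hand, \eqref{fixed} gives $G|v|\le G\overline{\mathcal H}|v|+G|\mathfrak r|$. As $G|v|$ is finite, we conclude with \eqref{rem} that
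\[
R\le G|\mathfrak r|\le C\varepsilon\qquad\text{on }\R .
\]

Keeping only the word with $n=0$, and using \eqref{girsanov} below, we have $\overline Q_s(x,y)\ge cg_s(x-y)$ for $|x-y|\le1$ and $s\le T$. Thus $\int\jb x^{-2}\overline Q_s(x,y)dx\ge c\jb y^{-2}$. By Lemma \ref{lem_rho},
\begin{equation}\label{weak}
C\varepsilon\ge\int\jb x^{-2}R(x)dx\ge c\int\frac{|v(y)|}{\jb y^2}\int_0^T(T-t)\rho_t(y)\,dt\,dy\ge c\|v\|_{[-4]} .
\end{equation}

\medskip\noindent\textbf{Step 4 (conclusion).}
For $x\in I$, Inequality \eqref{positive} and Lemmas \ref{lem_rho} and \ref{lem_op} give
\[
\overline{\mathcal H}|v|(x)\le C\int_0^T\frac{\|\rho_tv\|_{[-6]}}{(T-t)^{1/2}}dt\le C\|v\|_{[-4]} .
\]
By \eqref{fixed}, \eqref{rem} and \eqref{weak}, $\|v\|_I\le C\varepsilon$. Since $u_T=\kappa U-v$ and $\|U\|_\infty\le\varepsilon$, this proves \eqref{stab}.

Return to the original scale, and put $d:=f^{b_1}-f^{b_2}$. By \eqref{flux},
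\[
(b_1-b_2)f^{b_2}=\tfrac12(\sigma^2d)'-\alpha_{b_1}d+\mathcal Kd-(F_T^{b_1}-F_T^{b_2})/T .
\]
Lemma \ref{lem_rho} gives $f^{b_2}\ge c$ on $I$, and $\|d\|_I\le C(\|d'\|_I+\|d\|_1)$. So \eqref{stab_b} follows from \eqref{stab}.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_mix}}
\textbf{Step 1 (no jump).}
Let $A$ be a primitive of $a$, and put $\Upsilon:=(a^2+a')/2$. By the formulas of Girsanov and It\^o,
\begin{equation}\label{girsanov}
q^a_t(x,y)=e^{A(y)-A(x)}h_t(x,y),\qquad h_t(x,y):=g_t(y-x)\,\E\Big(e^{-\int_0^t\Upsilon(\mathsf B_s)ds}\Big),
\end{equation}
where $\mathsf B$ is the Brownian bridge from $x$ to $y$ on $[0,t]$. The expectation lies between $e^{-(M+M^2)t/2}$ and $e^{Mt/2}$. The kernel $h_t$ is symmetric and satisfies
\[
h_t(x,y)=g_t(y-x)-\int_0^t\!\!\int h_s(x,z)\Upsilon(z)g_{t-s}(y-z)\,dz\,ds .
\]
For $t\le2T$, the $y$-derivative of the double integral is bounded by
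\[
Cg_t(y-x)\int_0^t\frac{\E|y-\mathsf B_s|}{t-s}ds\le Cg_t(y-x)(|y-x|+2\sqrt t),
\]
because $\E|y-\mathsf B_s|\le|y-x|(t-s)/t+\sqrt{t-s}$. So, for $t\le2T$,
\begin{equation}\label{gauss}
\begin{gathered}
q^a_t(x,y)\le Cg_{2t}(y-x),\\
(|\partial_xq^a_t|+|\partial_yq^a_t|)(x,y)\le C\Big(1+\frac{|y-x|}t\Big)q^a_t(x,y)\le\frac C{\sqrt t}\,g_{2t}(y-x).
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2 (words).}
In a word, delete the factor $e^{-\lambda t}$ and replace each $q_s^a(x',y')$ by $e^{A(y')-A(x')}g_s(y'-x')$. By Step 1, the ratio of the word to this modified word lies between the two exponentials in \eqref{mix}.

Fix the intermediate positions. Let $d_0,\dots,d_n\ge0$ be the lengths of the $n+1$ diffusive displacements, and let $D$ be their sum. The modified word depends on time only through the convolution in time of $g_\cdot(d_0),\dots,g_\cdot(d_n)$. For $\theta>0$ we have $\int_0^\infty e^{-\theta^2t/2}g_t(d)dt=e^{-\theta d}/\theta$. The convolution thus has Laplace transform $e^{-\theta D}/\theta^{n+1}$, and so it equals $\int g_t\,d\mu_{n,D}$, where $\mu_{0,D}$ is the unit mass at $D$ and
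\[
\mu_{n,D}(dr):=\frac{(r-D)^{n-1}}{(n-1)!}\1_{r>D}\,dr\qquad\text{for }n\ge1 .
\]
Now integrate over the intermediate positions and sum over the words. The weights are nonnegative and do not depend on $t$. This defines $\mu$ and proves \eqref{mix}.

To differentiate $p_t$, differentiate the last factor of each word. This is legitimate in $W^{1,1}$ by \eqref{gauss}, and it multiplies that factor by at most $C(1+d_n/s_n)$. For $d>0$, the function $t\mapsto(d/t)g_t(d)$ has Laplace transform $e^{-\theta d}$. Inserting $d_n/s_n$ therefore turns the convolution into $\int(r/t)g_t(r)\mu_{n,D}(dr)$, or into $0$ if $d_n=0$. The bound on $p_t'$ follows.

\medskip\noindent\textbf{Step 3 (positivity).}
The map $t\mapsto\sqrt t\,g_t(r)$ is nondecreasing. So \eqref{mix} gives
\[
K_s\le e^{(\lambda+M+M^2/2)T}\sqrt{t/s}\,K_t\qquad\text{for }0<s\le t\le T,
\]
and hence $\kappa\int_0^tK_sds\le K_t$. Expand $J=J^+-J^-$ in $Q_t$. Let $Q_t^+$ collect the words with an even number of factors $J^-$, and $Q_t^-$ those with an odd number. Both kernels $H_t^\pm:=Q_t^\pm-\kappa\int_0^tQ_s^\pm ds$ are nonnegative. Since $H_t=H_t^+-H_t^-$ and $\overline H_t=H_t^++H_t^-$, we obtain \eqref{positive}.\hfill$\Box$

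\subsubsection{Proof of Lemma \ref{lem_rho}}
Fix $y$, and let $\mu$ be the measure associated with $p_t(y)$. The word with $n=0$ gives $\mu$ an atom of mass at least $e^{-M|y|}$ at $|y|$. Hence $\overline p(y)\ge ce^{-Cy^2}$.

We first discard the large values of $r$. Decomposing at the last jump and using \eqref{gauss}, we get
\[
p_{2T}(y)\le q^{a_2}_{2T}(0,y)+\lambda\int_0^{2T}\sup_xq^{a_2}_s(x,y)ds\le C,
\]
so $\int g_{2T}\,d\mu\le C$. For $r\ge1$ and $t\le T$, we have $(1+r/t)g_t(r)\le Ce^{-r^2/(8T)}g_{2T}(r)$. Taking $r_y:=C_0\jb y$ with a large enough constant $C_0$, we obtain
\begin{equation}\label{far}
\int_{r>r_y}(1+r/t)g_t(r)\mu(dr)\le Ce^{-r_y^2/(8T)}\le C\overline p(y)\qquad\text{for }t\le T .
\end{equation}

Next put $\overline g(r):=\int_0^Tg_t(r)dt$, so that $\int\overline g\,d\mu\le C\overline p(y)$ by \eqref{mix}. Restricting this integral to $t\ge T-T/(2\jb r^2)$ shows that $\overline g(r)\ge c\jb r^{-2}g_T(r)$. Consequently,
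\[
g_t(r)\le\sqrt{T/t}\,g_T(r)\le\frac{C\jb r^2}{\sqrt t}\overline g(r),
\qquad
\int_0^T\frac rtg_t(r)dt\le\PP(|B_T|>r)\le C\frac{g_T(r)}{\jb r}\le C\jb r\overline g(r).
\]
Integrate these bounds against $\mu$ over $r\le r_y$, and add \eqref{far}. By Lemma \ref{lem_mix},
\[
\rho_t(y)\le\frac{C\jb y^2}{\sqrt t},\qquad
\int_0^T\frac{|p_t'(y)|}{\overline p(y)}dt\le C\jb y,\qquad
\frac{|p_t'(y)|}{\overline p(y)}\le C\jb y^3\ \text{ for }t\ge\frac T2 .
\]
In particular $|\overline p'(y)|\le C\jb y\overline p(y)$. The bound on $\rho_t'=p_t'/\overline p-\rho_t\overline p'/\overline p$ follows by splitting the time integral at $T/2$. Finally, for $c$ small enough, the probability density $t\mapsto\rho_t(y)$ gives mass at most $1/2$ to $[T-c\jb y^{-2},T]$. This proves the lower bound on $\int_0^T(T-t)\rho_t(y)dt$.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{lem_op}}
For $j\in\{0,6\}$ and $0<\epsilon\le1$, the bounds \eqref{jumpmap} give
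\[
\int\frac{|k(y+\epsilon,x)-k(y,x)|}{\jb x^j}dx
\le\E\Big|\int_{\Gamma_{\zeta_1}(y)}^{\Gamma_{\zeta_1}(y+\epsilon)}\frac{dx}{\jb x^j}\Big|
\le C\epsilon\,\frac{\E(\jb{\zeta_1}^{j+1})}{\jb y^j} .
\]
For every open set $O$, lower semicontinuity of the total variation gives
\[
|J|(x,O)\le\liminf_{n\to\infty}\,n\int_O|k(y+1/n,x)-k(y,x)|dy .
\]
By Fatou's lemma, $\int\jb x^{-j}|J|(x,O)dx\le C\int_O\jb y^{-j}dy$. So $|J|$ is a bounded operator for $\|\cdot\|_{[-j]}$.

By \eqref{gauss}, so is $q_s:=q_s^{-a_1}$, uniformly in $s\le T$. Moreover, for $1\le p\le2$,
\begin{gather*}
|q_sh(x)|\le Cs^{-1/2}\jb x^j\|h\|_{[-j]},\\
\|q_sh\|_p\le Cs^{-\frac12+\frac1{2p}}\|h\|_1,\qquad\|q_s(h')\|_p\le Cs^{-1+\frac1{2p}}\|h\|_1 .
\end{gather*}
This settles the word with $n=0$. In a word with $n\ge1$, use the first factor for the gain of integrability, the last factor for the derivative, and the weighted $\mathbb L^1$ bounds for all the others. Each of the operator norms considered is then at most
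\[
C^{n+1}\int_{s_0+\dots+s_n=t}(s_0s_n)^{-1/2}ds_1\cdots ds_n\le\frac{C^{n+1}T^{n-1}}{(n-1)!},
\]
which is summable in $n$. This proves the first bound, and the other two with $Q_t$ in place of $H_t$. Integrating in time gives them for $H_t$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem_design}}
The bound $\underline f>0$ follows from Lemma \ref{lem_rho}. Take $\tau(y)=(1+x-y)\1_{[x,x+1]}(y)$ in \eqref{tanaka}. Then $d\tau$ is the unit mass at $x$ minus Lebesgue measure on $[x,x+1]$. Since $\int\ell=T$, $|\mathsf n|\le1+\nu_T$ and the coefficients are bounded, we get $\E(\ell(x)^p)\le C$, uniformly in $x$ and in the starting point. In particular $\|f^b\|_\infty\le C$.

Take now $\tau=\1_{[x,y)}$ with $0<y-x\le1$. The martingale in \eqref{tanaka} has bracket $\int_x^y\sigma^2\ell$, so the Burkholder--Davis--Gundy inequality gives $\E(|\ell(x)-\ell(y)|^p)\le C|x-y|^{p/2}$. By the Marcinkiewicz--Zygmund inequality, the continuous centered process $\sqrt N(\widehat f_N-f^b)$ satisfies the same two moment bounds. Kolmogorov's criterion (Revuz and Yor (1999), Theorem I.2.1), used with a large $p$, gives the bound on its supremum.

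Put $A_\epsilon:=\epsilon^{-1}\int_0^T\1_{[x,x+\epsilon]}(X_s)ds$. Its mean is at most $C$ for every starting point, so the Markov property gives $\E(A_\epsilon^2)\le2C\,\E(A_\epsilon)$. Letting $\epsilon\to0$, Fatou's lemma yields $\E(\ell(x)^2)\le Cf^b(x)$. By the Cauchy--Schwarz inequality,
\[
\E(\|\widehat f_N-f^b\|_{[3]}^2)\le C\int\jb x^8\,{\rm var}(\widehat f_N(x))dx\le\frac CN\int\jb x^8f^b(x)dx\le\frac CN .
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem_response}}
Sum \eqref{tanaka} over the $N$ paths, divide by $NT$, and use \eqref{mean_n}. This gives the stated identity with
\[
r_N=\mathcal K(\widehat f_N-f^b)+\frac{F_T^b-F_T^{\overline b}}T-\frac1{NT}\sum_{i=1}^N(\mathsf n^i-\E(\mathsf n)).
\]
The first term is bounded by $\lambda\|\widehat f_N-f^b\|_{[3]}$. The definition of the pilot gives $\|f^{\overline b}-f^b\|_{[3]}\le2\|\widehat f_N-f^b\|_{[3]}+1/N$, so Theorem \ref{th_stab} controls the second term. The third is centered, with variance at most $C/N$ at every point. Lemma \ref{lem_design} concludes.\hfill$\Box$

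\subsection{Proof of Theorem \ref{th_risk}}
Put
\[
\eta:=\sup_I|\widehat f_N/f^b-1|,\qquad\Omega:=\{\eta\le1/2\}\subset\Lambda,\qquad\Delta_m:=\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2\le\|b\|_\infty^2 .
\]
By Lemma \ref{lem_design}, $\E(\eta^p)\le CN^{-p/2}$ for every $p\ge2$.

\medskip\noindent\textbf{Upper bound for $\check b_m$.}
Let $Z(\tau):=\xi_N(\tau)+\int\tau r_N$, and
\[
Z_m:=\sup_{\tau\in\mathcal S_m,\ \|\tau\|_N=1}|Z(\tau)|,\qquad
\chi_m^2:=\sum_{j=1}^m\xi_N(\psi_j)^2=\sup_{\tau\in\mathcal S_m,\ \|\tau\|_f=1}\xi_N(\tau)^2 .
\]
On $\Lambda$, Lemma \ref{lem_response} and Pythagoras' theorem give
\begin{equation}\label{pyth}
\|\check b_m-b_I\|_N^2=\Delta_m+Z_m^2 .
\end{equation}
On $\Lambda$ we also have $1/\widehat f_N\le C$ and $f^b/\widehat f_N\le C\wedge(1+C\eta)$ on $I$. Hence
\begin{equation}\label{Zm}
Z_m^2\le\chi_m^2+C\big(\eta\chi_m^2+\chi_m\|r_N\|_I+\|r_N\|_I^2\big)
\quad\text{and}\quad
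Z_m^2\le C(\chi_m^2+\|r_N\|_I^2).
\end{equation}
The variable $\xi_N(\tau)$ is the terminal value of a continuous martingale with bracket
\begin{equation}\label{bracket}
\frac{\|\tau\sigma\|_N^2}{NT}\le\frac{(1+\eta)\|\sigma\|_\infty^2\|\tau\|_f^2}{NT} .
\end{equation}
So $\E(\chi_m^2)=V_m(\sigma^2)/(NT)$ and $\E(\xi_N(\psi_j)^4)\le C/N^2$. By Minkowski's inequality, $\E(\chi_m^4)\le C(m/N)^2$. Outside $\Lambda$ the loss is at most $\|b\|_\infty^2$, and $\PP(\Lambda^c)\le C/N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{upper}
\E(\|\check b_m-b_I\|_N^2)\le\E(\Delta_m)+\frac{V_m(\sigma^2)}{NT}+C\Big(\frac m{N^{3/2}}+\frac{\sqrt m}N\Big).
\end{equation}
Since $m\le N_T$ and $\E(\Delta_m)\le\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_f^2$, this proves \eqref{risk}.

\medskip\noindent\textbf{Lower bound for $\widetilde b_m$.}
Put
\[
\widetilde\xi_N(\tau):=\xi_N(\tau)+\frac1{NT}\sum_{i=1}^N\int_0^T(\tau\gamma)(X^i_{s-})d\mathfrak Z^i_s
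\quad\text{and}\quad
\widetilde\chi_m^2:=\sum_{j=1}^m\widetilde\xi_N(\psi_j)^2 .
\]
On $\Omega$ we have $\widehat{\mathbf\Psi}_m\ge\mathbf\Psi_m/2$, so \eqref{HM} implies $\Omega\subset\Lambda_m$. As in \eqref{pyth}, the loss of $\widetilde b_m$ on $\Omega$ is at least $\Delta_m+\widetilde\chi_m^2/(1+\eta)$. Since $1-2\eta<0$ outside $\Omega$, in all cases
\[
\|\widetilde b_m-b_I\|_N^2\ge\Delta_m+(1-2\eta)\widetilde\chi_m^2-\|b\|_\infty^2\1_{\Omega^c} .
\]
The isometry formula gives $\E(\widetilde\chi_m^2)=V_m(\sigma^2+\lambda\mathfrak c_{\zeta^2}\gamma^2)/(NT)$. By \eqref{HM}, $\|\psi_j\|_\infty^2\le L(m)/\underline f\le CN$ for $j\le m$. So Kunita's inequality (Applebaum (2009), Theorem 4.4.23) yields
\[
\E(\widetilde\xi_N(\psi_j)^4)\le C\Big(\frac{\E((1+\eta)^2)}{N^2}+\frac1{N^3}\int\psi_j^4f^b\Big)\le\frac C{N^2} .
\]
Thus $\E(\eta\widetilde\chi_m^2)\le Cm/N^{3/2}\le C\sqrt m/N$, and
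\[
\E(\|\widetilde b_m-b_I\|_N^2)\ge\E(\Delta_m)+\frac{V_m(\sigma^2)+\lambda\mathfrak c_{\zeta^2}V_m(\gamma^2)}{NT}-C\frac{\sqrt m}N .
\]
Subtracting \eqref{upper} proves \eqref{gain}.\hfill$\Box$

\subsection{Proof of Theorem \ref{th_select}}
Given Lemma \ref{lem_response}, we can follow the Gaussian scheme of Birg\'e and Massart (2001). Put $\theta:=\mathfrak c_{\rm cal}^{1/4}>1$ and $s^2:=\theta\|\sigma\|_\infty^2/(NT)$. By \eqref{Zm}, there is a constant $\eta_0\in(0,\frac12\wedge(\theta-1)]$ such that, on $\Omega':=\{\eta\le\eta_0\}$,
\[
Z_n^2\le\theta\chi_n^2+C\|r_N\|_I^2\qquad\text{for all }n\le N_T .
\]

\medskip\noindent\textbf{Step 1 (deviations).}
By \eqref{bracket} and the exponential supermartingale, for every $u\in\R^n$,
\[
\E\Big(e^{\sum_ju_j\xi_N(\psi_j)}\1_{\Omega'}\Big)\le e^{s^2|u|^2/2}.
\]
As in Hsu et al. (2012), integrate $u$ against $\mathcal N(0,zs^{-2}{\rm Id})$, with $z:=1-1/\theta$. This gives $\E(e^{z\chi_n^2/(2s^2)}\1_{\Omega'})\le\theta^{n/2}$. Since $x_+\le e^x$, the variable $\Xi:=\sum_{n\le N_T}(\chi_n^2-\theta s^2n)_+$ satisfies
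\[
\E(\Xi\1_{\Omega'})\le\frac{2s^2}z\sum_{n\ge1}e^{-n(\theta-1-\log\theta)/2}\le\frac CN .
\]

\medskip\noindent\textbf{Step 2 (on $\Omega'$).}
Fix $m\le N_T$ and a deterministic $\tau\in\mathcal S_m$. Put $D:=\|\check b_{\check m}-b_I\|_N$, $D_0:=\|\tau-b_I\|_N$ and $n:=m\vee\check m$. The objective function equals $\|\cdot-b_I\|_N^2-\|b_I\|_N^2-2Z(\cdot)$, and its minimum on $\mathcal S_m$ is $-\|\check b_m\|_N^2$. By the definition of $\check m$,
\begin{align*}
D^2&\le D_0^2+2(D+D_0)Z_n+\pen(m)-\pen(\check m)\\
&\le D_0^2+\theta^{-1}(D+D_0)^2+\theta Z_n^2+\pen(m)-\pen(\check m).
\end{align*}
Since $\theta^3s^2n=\pen(n)\le\pen(m)+\pen(\check m)$, we have
\[
\theta Z_n^2\le\pen(m)+\pen(\check m)+\theta^2\Xi+C\|r_N\|_I^2 .
\]
As $\theta>1$, it follows that $D^2\le C(D_0^2+\pen(m)+\Xi+\|r_N\|_I^2)$ on $\Omega'$. Therefore
\[
\E(D^2\1_{\Omega'})\le C\Big(\|\tau-b_I\|_f^2+\frac m{NT}\Big).
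\]

\medskip\noindent\textbf{Step 3 (outside $\Omega'$).}
By \eqref{pyth} and \eqref{Zm}, we always have $D^2\le C(1+\chi_{N_T}^2+\|r_N\|_I^2)$. Moreover, $\E(\chi_{N_T}^4)\le C$ and $\PP(\eta>\eta_0)\le C/N^2$. Hence $\E(D^2\1_{\eta>\eta_0})\le C/N$. Minimizing over $\tau$ and $m$ ends the proof.\hfill$\Box$

\end{document}
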